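# Multiclass Hinge Losses and the Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weston-Watkins (WW), Crammer-Singer and top-$m$ hinge losses all sort the pairwise hinge terms and add them with non-increasing weights. Such a loss recovers the most probable class on only part of the probability simplex, and the extent of that part has been used to explain the success of the WW-SVM. We determine how large it can be. As the number of classes $k$ grows, the largest fraction of the simplex on which any such loss is correct tends to $1/e$ for the argmax link, and to $0.5173\ldots$ for the best link. Both constants come from the secretary problem. The upper bounds also hold for Dirichlet class probabilities and for the softmax of Gaussian logits, under any amount of symmetric label noise. Finally, we obtain exact asymptotics for the WW-hinge loss under massive label noise. Its optimal ordered partition has only $\log^*k+O(1)$ buckets, and its probability of being correct has no limit: it oscillates between $0$ and $1/e$, with peaks located along a tower of exponentials.

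## 1 Introduction

A classifier is usually trained by minimizing a convex surrogate of the 0-1 loss. The surrogate is calibrated if, for every class conditional distribution $p$, minimizing it identifies a most probable class. The multiclass hinge losses of Weston and Watkins (WW) [1] and Crammer and Singer (CS) [2] are not calibrated [3, 4]. Nevertheless, the WW-SVM came out best in the comparison by Doğan et al. [5].

Calibration fails as soon as a single $p$ is bad, so it cannot tell a loss that is rarely wrong from one that is rarely right. Wang and Scott [6] proposed a finer comparison, based on the set $\Omega_L$ of all $p$ for which the loss $L$ picks out the right class. They showed that the WW-hinge loss predicts an *ordered partition* of the classes. They deduced that its set $\Omega_L$ is strictly larger than that of the CS-hinge loss, and that it contains every point mass corrupted by symmetric label noise.

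This leaves open how large $\Omega_L$ is. For $k=3$, the region drawn in [6] for the WW-hinge loss covers five sixths of the simplex. One could hope that this loss, or a well-tuned relative, is right for nearly all $p$ when there are many classes. Its lack of calibration would then be a technicality. We show that this is false for the whole family of ordered weighted hinge losses, and we find the exact limit of what the family can achieve.

### 1.1 Related work

Usunier et al. [7] introduced ordered weighted hinge losses for ranking. The family contains the WW- and CS-hinge losses and one of the two top-$m$ hinge losses of Lapin et al. [8]. It does not contain the calibrated hinge loss of Lee et al. [9].

Liu [3] and Tewari and Bartlett [4] exhibited distributions on which the WW- and CS-hinge losses fail. Later work identified the discrete losses that hinge losses do solve. Ramaswamy et al. [10] related the CS-hinge loss to abstention, and Finocchiaro et al. [11] developed the general embedding framework. It was applied to the WW-hinge loss in [6] and to top-$m$ losses in [12]. These papers also describe sets of distributions on which the original target is recovered. To our knowledge, the many-class limit of the measure of such a set was previously available only in elementary cases. For instance, the CS-hinge loss requires $\max p>1/2$, which holds on a fraction $k/2^{k-1}$ of the simplex.

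The constant $0.5173\ldots$ is due to Gilbert and Mosteller [13]. It is the limiting probability of selecting the largest of many i.i.d. observations with the best single threshold. The rounding argument in Section 2 is standard in discrete convex analysis [14].

### 1.2 Our contributions

Our main result, Theorem 3.1, shows that no ordered weighted hinge loss asymptotically beats a single threshold. The weights may depend on $k$, on the law of $p$ and on the noise level. Theorem 3.2 shows that the bounds are attained by top-$m$ losses with $m\approx k/\log k$. The proof rests on a structural fact: the top bucket of the predicted partition minimizes a subadditive set function. Promoting one class therefore encourages the promotion of its rivals.

In Theorem 4.1 we solve the WW-hinge loss asymptotically when a uniformly random $p$ is corrupted by at least 90% label noise. Its success probability is negligible unless $\log k$ is close to a term of an explicit tower-like sequence. Without noise we prove less: the volume of $\Omega_L$ has lower limit $0$ and upper limit at most $1/e$.

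As in [6], these results concern exact minimizers of the surrogate risk. They do not rule out training procedures that break ties favorably, such as the heavily regularized machines in [5]. They measure agreement with the Bayes classifier. The additive excess risk is uninformative here, because the Bayes accuracy itself tends to zero.

### 1.3 Notations

Let $k\ge3$ and $[k]=\{1,\dots,k\}$, and let $\Delta^k$ be the probability simplex. For $p\in\Delta^k$ and $X\subseteq[k]$, write $p(X)=\sum_{i\in X}p_i$. The all ones vector is $\mathbf 1$, and $h(x)=\max\{0,1-x\}$ is the hinge function. Logarithms are natural, and $\log^*k$ is the number of times $\log$ must be applied to $k$ to reach a value at most $1$. Asymptotic notation refers to $k\to\infty$.

For $\lambda\ge0$, define
$$
\kappa(\lambda)=e^{-\lambda}\sum_{s\ge1}\frac{\lambda^s}{s\cdot s!},\qquad \kappa^*=\max_\lambda\kappa(\lambda)=0.5173\ldots
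$$
The maximum is attained near $\lambda=1.503$ [13]. The only numerical fact about it that the proofs use is $\kappa^*>1/2$.

### 1.4 Background

**Definition 1.1** (Usunier et al. [7]). Let $1=\alpha_1\ge\dots\ge\alpha_{k-1}\ge0$. For $v\in\mathbb R^k$, the *ordered weighted hinge loss* is
$$
[L^\alpha(v)]_y=\sum_{j=1}^{k-1}\alpha_jh_{(j)},
$$
where $h_{(1)}\ge\dots\ge h_{(k-1)}$ are the numbers $h(v_y-v_i)$, $i\ne y$, in sorted order. We set $\alpha_j=0$ for $j\notin[k-1]$ and $A(n)=\alpha_1+\dots+\alpha_n$.

These losses are convex and piecewise linear. The *top-$m$* loss has $m$ weights equal to $1$ and the rest equal to $0$. The cases $m=1$ and $m=k-1$ are the CS- and WW-hinge losses.

**Definition 1.2.** Let $\Gamma_L(p)=\arg\min_v\langle p,L(v)\rangle$. For a *link* $\psi:\mathbb R^k\to[k]$, define
$$
\begin{aligned}
\Omega_L&=\{p:\ |\arg\max p|=1\text{ and }\arg\max v=\arg\max p\text{ for all }v\in\Gamma_L(p)\},\\
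\Omega_{L,\psi}&=\{p:\ \psi(v)\in\arg\max p\text{ for all }v\in\Gamma_L(p)\}.
\end{aligned}
$$

The first set is the one studied in [6]. The second allows any decoding of the scores. If $L$ is calibrated with link $\psi$, then $\Omega_{L,\psi}=\Delta^k$.

**Definition 1.3.** A density $f$ on $(0,\infty)$ is *regular* if:

1. it has a finite fifth moment;
2. it is continuous, positive and non-increasing on some half-line;
3. $\log f(t+1)/\log f(t)\to1$ as $t\to\infty$.

Given a noise level $\rho\in[0,1)$, let $w_1,\dots,w_k$ be i.i.d. with density $f$, and let $W=\sum_iw_i$. We denote by $\mu_{k,\rho}$ the law of the vector
$$
p_i=(1-\rho)\frac{w_i}{W}+\frac\rho k,\qquad i\in[k].\tag{1}
$$

Gamma densities are regular and give the symmetric Dirichlet laws. Log-normal densities are regular and give the softmax of i.i.d. Gaussian logits. For $f(t)=e^{-t}$ and $\rho=0$, we get the normalized Lebesgue measure on $\Delta^k$, which we denote by $\mathrm{vol}$.

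For $f(t)=e^{-t}$, put $x_i=kw_i/W$, with order statistics $x_{(1)}>\dots>x_{(k)}$. We use two standard facts.

* **(U1)** Fix $s\ge1$. Then $x_{(s)}-\log k$ converges to a continuous law. Uniformly in $t$, the probability that exactly $s$ of the $x_i$ exceed $t$ is $e^{-\lambda}\lambda^s/s!+o(1)$, where $\lambda=ke^{-t}$.
* **(U2)** With probability $1-o(1)$, we have $x_{(1)}\le2\log k$, and for all $t\ge0$ and all $U$ with $\{i:x_i>t\}\subseteq U\subseteq\{i:x_i\ge t\}$,
$$
\Big|\frac{|U|}k-e^{-t}\Big|\le k^{-1/3},\qquad\Big|\frac1k\sum_{i\in U}x_i-(1+t)e^{-t}\Big|\le k^{-1/3}.
$$

Since $W/k-1$ is of order $k^{-1/2}$, (U1) follows from the Poisson limit of the binomial law. Likewise, (U2) follows from the Dvoretzky-Kiefer-Wolfowitz inequality and integration over $[t,2\log k]$.

## 2 The weighted ordered partition loss

An *ordered partition* is a list $\mathbf S=(S_1,\dots,S_l)$ of nonempty disjoint sets, called buckets, whose union is $[k]$. We allow $l=1$. Write
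$$
n_j=|S_1\cup\dots\cup S_j|,\qquad G_j=1-p(S_1\cup\dots\cup S_j),\qquad G_0=1.
$$
As in [6], let $\varphi(\mathbf S)\in\mathbb R^k$ take the value $1-j$ on $S_j$.

**Definition 2.1.** For $y\in S_j$, the *weighted ordered partition loss* is
$$
[\ell^\alpha(\mathbf S)]_y=A(n_1)+\dots+A(n_{j-1})+A(n_j-1).
$$

Its expectation is
$$
\langle p,\ell^\alpha(\mathbf S)\rangle=\sum_{j=1}^l\big[A(n_j-1)G_{j-1}+\alpha_{n_j}G_j\big].\tag{2}
$$

The following extends the embedding theorem of [6] to all weights.

**Proposition 2.2.** Let $L=L^\alpha$.

1. We have $L(\varphi(\mathbf S))=\ell^\alpha(\mathbf S)$, and every $\Gamma_L(p)$ contains some $\varphi(\mathbf S)$. Thus $L$ embeds $\ell^\alpha$ in the sense of [11].
2. For almost every $p$, (2) has a unique minimizer $\mathbf S(p)$. Its buckets list the classes in decreasing order of probability, and $\Gamma_L(p)=\varphi(\mathbf S(p))+\mathbb R\mathbf 1$.

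*Proof.* For $v\in\mathbb Z^k$, counting the hinge terms that are at least $r$ gives
$$
[L(v)]_y=\sum_{r\ge1}A\big(|\{i\ne y:v_i\ge v_y+r-1\}|\big).
$$
This proves the identity. It also shows that (2) remains the risk of the corresponding integer vector if buckets other than the first are empty.

Now let $v\in\mathbb R^k$. Let $\xi$ be uniform on $[0,1)$ and put $v^\xi=\lfloor v+\xi\mathbf 1\rfloor$, so that $\mathbb Ev^\xi=v$. Each difference $v^\xi_y-v^\xi_i$ takes at most two consecutive integer values, and $h$ is affine between them. Hence $\mathbb Eh(v_y^\xi-v_i^\xi)=h(v_y-v_i)$. Rounding weakly preserves the order of the coordinates, so one permutation sorts the hinge terms for $v$ and for all $v^\xi$. Therefore
$$
L(v)=\mathbb EL(v^\xi).\tag{3}
$$

Suppose an integer vector skips a value. Raise all coordinates below the gap by one. No hinge term increases, and the largest hinge term of every raised class strictly decreases. Together with (3), this proves item 1.

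The vector $\ell^\alpha(\mathbf S)$ is constant on buckets and increases strictly from each bucket to the next. So it determines $\mathbf S$, and the minimizer of (2) is unique outside finitely many hyperplanes. Swapping two classes that are out of order strictly lowers the risk, which gives the claim about the order. Finally, let $p$ have positive entries and let $v\in\Gamma_L(p)$. By (3), almost every $v^\xi$ is optimal. It then skips no value, so it is a translate of $\varphi(\mathbf S(p))$. Averaging shows the same for $v$. ∎

**Corollary 2.3.** Let $L=L^\alpha$, let $p\sim\mu_{k,\rho}$, and let $S_1$ be the top bucket of $\mathbf S(p)$. Then
$$
\mu_{k,\rho}(\Omega_L)=\Pr(|S_1|=1),\qquad\max_\psi\mu_{k,\rho}(\Omega_{L,\psi})=\mathbb E\frac1{|S_1|}.
$$

*Proof.* The law of $p$ is absolutely continuous, so item 2 of Proposition 2.2 applies. This gives the first identity. The law is also exchangeable. Hence, given $\mathbf S(p)$, the most probable class is uniform on $S_1$. No link applied to $\varphi(\mathbf S(p))$ can find it with conditional probability above $1/|S_1|$. The link that returns the smallest element of $\arg\max v$ attains this value. ∎

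## 3 Main results

**Theorem 3.1.** For every regular density $f$, there is a sequence $\varepsilon_k\to0$ with the following property. For every ordered weighted hinge loss $L$ on $k$ classes, every $\rho\in[0,1)$ and every link $\psi$,
$$
\mu_{k,\rho}(\Omega_L)\le\frac1e+\varepsilon_k,\qquad\mu_{k,\rho}(\Omega_{L,\psi})\le\kappa^*+\varepsilon_k.
$$

**Theorem 3.2.** Both constants are sharp:
$$
\lim_{k\to\infty}\sup_\alpha\mathrm{vol}(\Omega_{L^\alpha})=\frac1e,\qquad\lim_{k\to\infty}\sup_{\alpha,\psi}\mathrm{vol}(\Omega_{L^\alpha,\psi})=\kappa^*.
$$

To interpret Theorem 3.1, consider a classification problem in which the class conditional distribution at a random instance has law $\mu_{k,\rho}$. Take the minimizer of the $L$-risk, normalized so that its largest score is $0$. For large $k$, whatever link is applied to it, the resulting classifier disagrees with the Bayes classifier on more than 48% of the instances.

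The difficulty is that the cutoff for the top bucket is not fixed. It is the outcome of an optimization over all ordered partitions, so it could conceivably adapt to the gap between the two leading classes. The next three subsections rule this out.

### 3.1 The top bucket

We first show that if the top bucket has little mass, then the first two buckets together are large.

**Lemma 3.3.** If $\mathbf S$ minimizes (2) and has at least two buckets, then $n_2\,p(S_1)\ge A(n_1)\ge1$.

*Proof.* Merging the first two buckets does not lower the risk. By (2),
$$
A(n_1-1)+\big(\alpha_{n_1}+A(n_2-1)\big)\big(1-p(S_1)\big)\le A(n_2-1).
$$
Rearranging gives $A(n_1)\le(\alpha_{n_1}+A(n_2-1))\,p(S_1)\le n_2\,p(S_1)$. ∎

Let $p$ have distinct entries, and let $I$ be the set of its $J$ most probable classes. Let $\mathcal P$ consist of the ordered partitions that list the classes in decreasing order of probability and whose first bucket contains $I$. For $X\subsetneq I$, obtain $\mathcal P(X)$ from $\mathcal P$ by splitting off $X$ as a new first bucket. In particular, $\mathcal P(\emptyset)=\mathcal P$.

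**Lemma 3.4.** There is a concave function $\Psi:\mathbb R\to\mathbb R$, depending only on $\alpha$ and the entries of $p$ outside $I$, such that the least risk in $\mathcal P(X)$ is $\Psi(1)+F(X)$, where
$$
F(X)=\big[A(|X|)-\alpha_{|X|}p(X)\big]+\big[\Psi(1-p(X))-\Psi(1)\big].\tag{4}
$$
Moreover, $F(\emptyset)=0$, and $F(X\cup Y)\le F(X)+F(Y)$ for disjoint $X$ and $Y$.

*Proof.* Take $\mathbf S\in\mathcal P$ whose first bucket has size $n$. By (2), its risk is $A(n-1)+R(\mathbf S)$, where $R(\mathbf S)$ involves only entries of $p$ outside $I$. After $X$ is split off, the risk is
$$
A(|X|)-\alpha_{|X|}p(X)+A(n-1)(1-p(X))+R(\mathbf S).
$$
So (4) holds with $\Psi(g)=\min_{\mathbf S\in\mathcal P}\{A(n-1)g+R(\mathbf S)\}$. This is a minimum of affine functions, and hence concave.

The second bracket in (4) is a concave function of $p(X)$ that vanishes at $0$, so it is subadditive. The first bracket equals $\sum_yp_yA(|X\setminus\{y\}|)$. It is subadditive because $A$ is concave and $A(0)=0$. ∎

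### 3.2 Subadditive selection from a Poisson process

Let $F$ be a measurable real function on finite subsets of $(0,\infty)$, with $F(\emptyset)=0$. Let $\Pi$ be a finite set. Suppose that $F$ is subadditive on disjoint subsets of $\Pi$, that it has a unique minimizer among the subsets of $\Pi$, and that this minimizer is nonempty. In that case, let $Z_F(\Pi)$ be the size of the minimizer. In all other cases, let $Z_F(\Pi)=\infty$.

**Lemma 3.5.** If $\Pi$ is a Poisson process with a finite nonatomic intensity, then
$$
\Pr(Z_F(\Pi)=1)\le1/e,\qquad\mathbb E[1/Z_F(\Pi)]\le\kappa^*.
$$

*Proof.* Call a point $w$ *good* if $F(\{w\})<0$. The number $N$ of good points of $\Pi$ is Poisson with some mean $\lambda$. Let $\mathcal A$ be the event that $F(Y)<0$ for some $Y\subseteq\Pi$ containing no good point. Since $\Pi$ is Poisson, $\mathcal A$ is independent of $N$.

Suppose that $Z=Z_F(\Pi)$ is finite, and let $X$ be the minimizer. Then $F(X)<0$ by uniqueness. By subadditivity, no $Y\subseteq\Pi\setminus X$ has $F(Y)<0$. This has three consequences.

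1. The set $X$ contains every good point, so $Z\ge N$.
2. If $Z=1$, then the point of $X$ is good, $N=1$, and $\mathcal A$ fails.
3. If $\mathcal A$ fails, then $X$ contains a good point, so $N\ge1$.

Hence $\Pr(Z=1)\le\lambda e^{-\lambda}\le1/e$. Furthermore, $1/Z\le1/2$ on $\mathcal A$. Outside $\mathcal A$, we have $1/Z=0$ if $N=0$, and $1/Z\le1/N$ otherwise. By independence,
$$
\mathbb E[1/Z]\le\tfrac12\Pr(\mathcal A)+\kappa(\lambda)(1-\Pr(\mathcal A))\le\kappa^*.\qquad∎
$$

### 3.3 Decoupling the largest weights

The function (4) is itself random, since it depends on the small weights and on $W$. We show that these reveal almost nothing about the largest weights.

For large $k$, choose $b$ in the half-line of Definition 1.3, and choose $u$, so that
$$
f(b+1)=k^{-1/2},\qquad\Pr(w_1>u)=\frac{\log k}k.
$$
Put $\pi=\Pr(w_1>b)$. Regularity gives $f(b)=k^{-1/2+o(1)}$, $f(b+2)=k^{-1/2+o(1)}$ and $\Pr(w_1>k^{1/5})=o(1/k)$. By monotonicity of $f$,
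$$
k^{-1/2}\le\pi\le k^{1/5}f(b)+o(1/k)=k^{-3/10+o(1)},\qquad b+1<u<k^{1/5}.\tag{5}
$$
Define
$$
\mathcal B=\{w_i:w_i\le b\},\qquad J=k-|\mathcal B|,\qquad\Pi=\{w_i:w_i>u\}.
$$

**Lemma 3.6.** The law of $(\mathcal B,W,\Pi)$ is within $o(1)$ in total variation of a law under which, given $(\mathcal B,W)$, the set $\Pi$ is a Poisson process with a finite nonatomic intensity.

*Proof.* With probability $1-o(1)$, we have $k\pi/2\le J\le2k\pi$. Condition on such a $\mathcal B$; all estimates below are uniform in it. The other $J$ weights are i.i.d. with the law of $w_1$ given $w_1>b$. Each exceeds $u$ with probability $\delta=(\log k)/(k\pi)$. By Le Cam's inequality, the binomial law with parameters $(J,\delta)$ is within $J\delta^2=o(1)$ of the Poisson law with the same mean. So $\Pi$ is within $o(1)$ of a Poisson process.

It remains to show that the conditional law of $W$ hardly depends on $\Pi$. With probability $1-o(1)$, the set $\Pi$ has $n\le3\log k$ points, all at most $k^{1/5}$. Condition on such a $\Pi$. Then
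$$
W=\sum_{w\in\mathcal B}w+\sum_{w\in\Pi}w+R_{J-n},
$$
where $R_j$ denotes a sum of $j$ independent weights conditioned to lie in $(b,u]$.

Each such weight has density at least $k^{-1/2}/\pi$ on $(b,b+1]$. We may therefore generate it as a mixture that is uniform on this interval with probability $k^{-1/2}/\pi$. With probability $1-o(1)$, at least $\sqrt k/4$ of the summands of $R_{J-n}$ come from the uniform component. Their sum has a unimodal density bounded by $O(k^{-1/4})$.

Shifting a unimodal density by $s$ moves it in total variation by at most $|s|$ times its maximum. So shifts of size at most $3k^{1/5}\log k$ move the law of $R_{J-n}$ by $o(1)$. Both $\sum_{w\in\Pi}w+R_{J-n}$ and $R_J$ arise from $R_{J-n}$ by adding an independent quantity of at most this size. Hence the conditional law of $W$ is within $o(1)$ of the law of $\sum_{w\in\mathcal B}w+R_J$, which does not involve $\Pi$. ∎

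### 3.4 Proof of Theorem 3.1

Apply Lemma 3.4 with $I=\{i:w_i>b\}$. By (1), the function $\Psi$ is determined by $(\mathcal B,W)$. Thus $(\mathcal B,W)$ determines, through (4), a function $F$ on all finite sets $X$ of weights, where
$$
p(X)=\sum_{w\in X}\Big((1-\rho)\frac wW+\frac\rho k\Big).
$$
Let $Z=Z_F(\Pi)$. Lemmas 3.5 and 3.6 give
$$
\Pr(Z=1)\le1/e+o(1),\qquad\mathbb E[1/Z]\le\kappa^*+o(1).\tag{6}
$$

By (5) and the law of large numbers, the following hold with probability $1-o(1)$, for a constant $C$ depending only on $f$:
$$
\tfrac12\log k\le|\Pi|<J\le k^{3/4},\qquad\max p\le\max_iw_i/W\le Ck^{-4/5}.
$$
Suppose that they hold and that $|S_1|\le\frac12\log k$. Then the weights of the classes in $S_1$ belong to $\Pi$. For large $k$, Lemma 3.3 gives
$$
n_2\ge\frac{k^{4/5}}{C\log k}\ge J,
$$
so $\mathbf S(p)\in\mathcal P(S_1)$. The optimal partition is unique, and the families $\mathcal P(X)$ are disjoint. By Lemma 3.4, the top bucket is therefore the unique minimizer of $F$ among the subsets of $\Pi$, and $F$ is subadditive there. Hence $|S_1|=Z$.

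We conclude that
$$
\Pr(|S_1|=1)\le\Pr(Z=1)+o(1),\qquad\mathbb E\frac1{|S_1|}\le\mathbb E\frac1Z+\frac2{\log k}+o(1).
$$
None of the error terms depends on $\alpha$ or $\rho$. The theorem follows from (6) and Corollary 2.3. ∎

### 3.5 Proof of Theorem 3.2

Let $f(t)=e^{-t}$ and $\rho=0$, so that $x_i=kp_i$. Fix $\lambda>0$, and take the top-$m$ loss with $m+1=\lfloor k/\log(k/\lambda)\rfloor$. Then $A(n)=\min\{n,m\}$. We work on the event in (U2).

In the optimal partition, $n_j\le m$ for all $j<l$. Otherwise $A(n_j-1)=A(k-1)$, and merging $S_j,\dots,S_l$ would strictly lower (2). So (2) becomes
$$
1+\langle p,\ell^\alpha(\mathbf S)\rangle=\sum_{j<l}n_jG_{j-1}+(m+1)G_{l-1}.\tag{7}
$$

Suppose that $l\ge3$. Moving a class $i$ from $S_{l-1}$ to $S_l$ changes (7) by $(m+1)p_i-G_{l-2}$, which must be nonnegative. Since $m=o(k)$, (U2) gives $G_{l-2}=1-o(1)$. Thus every class outside $S_l$ has $x_i\ge\frac12\log k$. By (U2), it follows that $n_2\le2k^{2/3}$. However, Lemma 3.3 gives $n_2\ge n_1/p(S_1)\ge k/(2\log k)$, a contradiction.

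Hence $l\le2$, and (7) equals
$$
m+1+\sum_{i\in X}\big(1-(m+1)p_i\big),
$$
where $X=S_1$ if $l=2$ and $X=\emptyset$ if $l=1$. So the top bucket is $\{i:x_i>k/(m+1)\}$ whenever this set has between $1$ and $m$ elements. We have $k/(m+1)=\log(k/\lambda)+o(1)$. By (U1), the lower limits of $\Pr(|S_1|=1)$ and $\mathbb E[1/|S_1|]$ are at least $\lambda e^{-\lambda}$ and $\kappa(\lambda)$, respectively. Optimize over $\lambda$, and apply Corollary 2.3 and Theorem 3.1. ∎

## 4 The Weston-Watkins hinge loss

From now on, $L$ is the WW-hinge loss and $f(t)=e^{-t}$. Thus $p$ is a uniformly random distribution corrupted by symmetric label noise of level $\rho$. The loss has no parameter to tune, so its success depends on where its own thresholds happen to fall.

**Theorem 4.1.** Fix $\rho\in[0.9,1)$ and put $c=1/(1-\rho)$. There is a sequence $0=t_0<t_1<\cdots$ satisfying
$$
t_j=1-c+e^{t_{j-1}}\big(c-(c+t_{j+1})e^{-t_{j+1}}\big)\qquad(j\ge1)\tag{8}
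$$
and $e^{t_{j-1}}\le t_j\le ce^{t_{j-1}}$ for $j\ge2$, such that the following hold. Let $t(k)$ be a term of the sequence nearest to $\log k$, and let $\lambda_k=ke^{-t(k)}$. Then
$$
\mu_{k,\rho}(\Omega_L)=\lambda_ke^{-\lambda_k}+o(1),\qquad\max_\psi\mu_{k,\rho}(\Omega_{L,\psi})=\kappa(\lambda_k)+o(1).
$$
Furthermore, with probability $1-o(1)$, the partition $\mathbf S(p)$ has $\log^*k+O(1)$ buckets.

Taking $k=\lceil\lambda e^{t_j}\rceil$ with $\lambda>0$ fixed and $j\to\infty$, we obtain:

**Corollary 4.2.** For $\rho\in[0.9,1)$, the limit points of $\mu_{k,\rho}(\Omega_L)$ fill the interval $[0,1/e]$. Those of $\max_\psi\mu_{k,\rho}(\Omega_{L,\psi})$ fill $[0,\kappa^*]$.

So the WW-hinge loss attains the bounds of Theorem 3.1, but extremely rarely. Both quantities tend to zero whenever the distance from $\log k$ to the sequence $(t_j)$ tends to infinity. For $\rho=0.9$, the first terms are $t_1\approx1$, $t_2\approx18.18$ and $t_3\approx7.9\times10^8$. In contrast, if the clean distribution is a point mass, the loss is correct for every $k$ and every $\rho<1$ [6]. That tolerance of massive label noise does not extend to typical clean distributions.

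Without noise, we have the following.

**Proposition 4.3.** Let $e_0=10$, $e_{n+1}=\exp(e_n)$ and $k_n=\lceil e_n\rceil$. Then $\max_\psi\mathrm{vol}(\Omega_{L,\psi})\to0$ along $k=k_n$. In particular, $\liminf_k\mathrm{vol}(\Omega_L)=0$.

*Sketch of proofs.* Moving one class between adjacent buckets shows that the bucket boundaries satisfy a perturbed version of (8). For $c\ge10$, a comparison of risks places them in a region where (8) is a contraction. For $c=1$, we run the recursion downward from a boundary near $\log k_n$ and reach a contradiction. Complete proofs are in Appendix A. ∎

## 5 Conclusion and future work

We determined the largest portion of the simplex on which an ordered weighted hinge loss can find the most probable of many classes. We also showed that, under massive label noise, the WW-hinge loss comes close to this limit only for a very sparse set of values of $k$.

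We did not determine the upper limit of $\mathrm{vol}(\Omega_L)$ for the WW-hinge loss without noise, and we conjecture that it is $1/e$. It would also be interesting to know how much can be gained by combining hinges with several different margins.

## Appendix A The Weston-Watkins hinge loss

Here $\rho$ is fixed, $c=1/(1-\rho)$, and implied constants may depend on $c$. By (1), $p_i=(x_i+c-1)/(ck)$. Define
$$
r(t)=(c+t)e^{-t},
$$
which is decreasing on $[0,\infty)$. We work on the event in (U2), with $k$ large.

### A.1 Bucket boundaries

It is convenient to number the buckets from the bottom. For a vector $v$ of nonnegative integers, call $v_i$ the *level* of class $i$, and let $U_j=\{i:v_i\ge j\}$. Then $1+[L(v)]_y=\sum_{j\ge v_y}|U_j|$. Writing $a_j=|U_j|/k$ and $M_j=c\,p(U_j)$, we obtain
$$
\frac ck\big(1+\langle p,L(v)\rangle\big)=\sum_{j\ge0}a_j(c-M_{j+1}).\tag{9}
$$

Now let $v$ be the minimizer, translated so that its levels are $0,\dots,l-1$. Its top bucket is $U_{l-1}$. Put $\theta_0=0$ and
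$$
\theta_j=1-c+\frac{c-M_{j+1}}{a_{j-1}},\qquad1\le j\le l.\tag{10}
$$

**Lemma A.1.** We have $0<\theta_1\le\dots\le\theta_l$. For $0\le j\le l$,
$$
\{i:x_i>\theta_j\}\subseteq U_j\subseteq\{i:x_i\ge\theta_j\},
$$
and consequently
$$
a_j=e^{-\theta_j}+O(k^{-1/3}),\qquad M_j=r(\theta_j)+O(k^{-1/3}).\tag{11}
$$

*Proof.* Raising class $i$ from level $j-1$ to level $j$ changes (9) by $a_{j-1}(\theta_j-x_i)/k$. Lowering class $i$ from level $j$ to level $j-1$ changes it by the negative of this expression. So classes at level $j-1$ have $x_i\le\theta_j$, and classes at level $j$ have $x_i\ge\theta_j$. All levels are occupied, which gives the monotonicity and the inclusions. Then (11) follows from (U2). ∎

### A.2 The limiting sequence

Assume $c\ge10$. Let $\mathcal K$ be the set of sequences $z=(z_2,z_3,\dots)$ with $|z_j|\le0.1$, equipped with the supremum norm. Define
$$
T_0(z)=0,\qquad T_j(z)=1-c+(c-z_{j+1})e^{T_{j-1}(z)},\qquad\Phi(z)=\big(r(T_j(z))\big)_{j\ge2}.
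$$

**Lemma A.2.** On $\mathcal K$, we have $T_j\ge e^{T_{j-1}}$ for $j\ge2$. Each function $1/(T_j+c-1)$ is $1$-Lipschitz. The map $\Phi$ sends $\mathcal K$ to itself and is $\frac12$-Lipschitz.

*Proof.* We have $T_1\ge0.9$ and $T_2\ge1.4c\ge14$. If $T\ge0.9$, then $(c-1.1)e^T\ge c-1$. This gives the first claim by induction.

Put $y_j=T_j+c-1=(c-z_{j+1})e^{T_{j-1}}$, so that $y_j\le2T_j$ for $j\ge2$. Let $D_j$ be the $\ell_1$ norm of the gradient of $T_j$. Then $D_1=1$ and
$$
D_j=y_jD_{j-1}+e^{T_{j-1}}\le y_j(D_{j-1}+1).
$$
We claim that $D_j\le y_j^2$. This is clear for $j\le2$. For $j\ge3$, it follows inductively from
$$
D_{j-1}+1\le4T_{j-1}^2+1\le e^{T_{j-1}}\le y_j.
$$
Hence $1/y_j$ is $1$-Lipschitz.

Finally, let $j\ge2$. Then $0\le r(T_j)\le2T_je^{-T_j}<0.1$. The gradient of $r(T_j)$ has $\ell_1$ norm
$$
y_je^{-T_j}D_j\le8T_j^3e^{-T_j}<\tfrac12.\qquad∎
$$

Let $z^*$ be the fixed point of $\Phi$, and set $t_j=T_j(z^*)$. This sequence satisfies (8). Since $z^*\ge0$, it also satisfies both growth bounds in Theorem 4.1.

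### A.3 Proof of Theorem 4.1

**Step 1: $M_2\le0.093$.** The vector with $U_1=\{i:x_i>1\}$ and $U_2=\emptyset$ gives (9) the value $c-1/e+o(1)$. The zero vector gives the value $c$. So $l\ge2$.

By (10), $\theta_1=1-M_2$, and hence $M_2<1$. Since $r(2.5)\ge12.5e^{-2.5}>1.02$, (11) gives $\theta_2>2.5$ and $a_2\le1/12$. If $l\ge3$, then (10) gives $\theta_3\ge11(c-1)$. If $l=2$, then $M_3=0$. In both cases $M_3\le10^{-3}$.

Keeping only the first three terms of (9) and using (11), we get
$$
\begin{aligned}
c-1/e+o(1)&\ge c-(M_1-ca_1)-(M_2-ca_2)-M_3\\
&=c-\theta_1e^{-\theta_1}-\theta_2e^{-\theta_2}-M_3+o(1).
\end{aligned}
$$
Here $\theta_2e^{-\theta_2}<0.206$. So $\theta_1e^{-\theta_1}>0.16$, which forces $\theta_1>0.19$.

By (10) and (11),
$$
\theta_2\ge0.99+c(e^{\theta_1}-1),\qquad1-\theta_1=M_2=r(\theta_2)+o(1).
$$
We apply these twice, using $c\ge10$. First, $\theta_2\ge1+0.2c$, so $r(\theta_2)\le13e^{-3}<0.648$ and $\theta_1>0.35$. Next, $\theta_2\ge1+0.41c$, so $r(\theta_2)\le15.1e^{-5.1}<0.0925$. Thus $M_2\le0.093$.

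**Step 2: the boundaries follow $(t_j)$.** Let $d$ be the first index with $\theta_d>\frac16\log k$. It exists because $\theta_l\ge x_{(1)}$. For $1\le j\le d$, (11) gives $a_{j-1}=e^{-\theta_{j-1}}(1+O(k^{-1/6}))$. So (10) can be written as
$$
\theta_j=1-c+(c-z_{j+1})e^{\theta_{j-1}},\qquad z_{j+1}=M_{j+1}+O(k^{-1/6}).
$$
Set $z_j=0$ for $j>d+1$. Then $z\in\mathcal K$ by Step 1, and $\theta_j=T_j(z)$ for $j\le d$.

For $2\le j\le d$, (11) gives $\Phi(z)_j-z_j=O(k^{-1/6})$. For $j>d$, both $\Phi(z)_j$ and $|z_j|$ are at most $r(\theta_d)+O(k^{-1/6})=O(k^{-1/7})$. Since $\Phi$ is a contraction, $\|z-z^*\|_\infty=O(k^{-1/7})$. Lemma A.2 now gives
$$
\Big|\frac1{\theta_j+c-1}-\frac1{t_j+c-1}\Big|=O(k^{-1/7}),\qquad j\le d.
$$
In particular, uniformly over $j\le d$,
$$
\min\{\theta_j,t_j\}\le3\log k\quad\Longrightarrow\quad\theta_j=t_j+o(1).\tag{12}
$$
It follows that
$$
t_{d-1}\le\tfrac15\log k,\qquad t_d\ge\tfrac17\log k,\qquad t_{d+1}\ge k^{1/7}.\tag{13}
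$$

**Step 3: the top bucket.** If $U_d=\emptyset$, then $l=d$, and the top bucket $U_{d-1}$ has at least $k^{5/6}/2$ elements. If $U_d\ne\emptyset$, then $a_d\le2k^{-1/6}$, and (10) gives $\theta_{d+1}>2\log k\ge x_{(1)}$. In that case $l=d+1$, and the top bucket is $U_d$. By (13) and the growth bounds on $(t_j)$, we have $l=\log^*k+O(1)$ in both cases.

Fix $s\ge1$. We have shown that $|S_1|=s$ if and only if $|U_d|=s$. This requires $x_{(s+1)}\le\theta_d\le x_{(s)}$, and it is implied by the corresponding strict inequalities.

By (U1), both $x_{(s)}-\log k$ and $x_{(s+1)}-\log k$ converge to continuous laws. By (13), every term other than $t_d$ is at distance at least $\frac45\log k$ from $\log k$. Together with (12), this shows that the events
$$
\{|S_1|=s\}\qquad\text{and}\qquad\{x_{(s+1)}<t(k)<x_{(s)}\}
$$
differ by a set of probability $o(1)$. By (U1) again,
$$
\Pr(|S_1|=s)=e^{-\lambda_k}\lambda_k^s/s!+o(1).
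$$
Sizes larger than $s$ contribute at most $1/s$ to $\mathbb E[1/|S_1|]$ and to $\kappa(\lambda_k)$. The theorem therefore follows from Corollary 2.3. ∎

### A.4 Proof of Proposition 4.3

Here $c=1$ and $k=k_n$. Put $g(t)=1-r(t)=1-(1+t)e^{-t}$. By (10), $a_{j-1}=(1-M_{j+1})/\theta_j$. Hence, whenever $j<l$ and $0.05\le\theta_j\le2\log k$, (11) gives
$$
\theta_{j-1}=\log\theta_j-\log g(\theta_{j+1})+O(k^{-1/3}\log k).\tag{14}
$$
Such an index $j$ is necessarily positive, because $\theta_0=0$.

Suppose that $|S_1|\le\sqrt k$. Then $l\ge2$. By Lemma A.1 and (U2),
$$
\tfrac14\log k\le\theta_{l-1}\le2\log k.
$$
For large $n$, (14) then gives $|\theta_{l-2}-e_{n-2}|\le2$.

More generally, suppose that $|\theta_j-e_i|\le2$ with $1\le i\le n-2$. Then $\theta_{j+1}\ge\theta_j\ge e^{10}-2$, and (14) gives $|\theta_{j-1}-e_{i-1}|\le10^{-4}$. Descending in this way, we find an index $j$ with $|\theta_j-10|\le10^{-4}$ and $\theta_{j+1}\ge e^{10}-2$.

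Five further applications of (14) give the following values, each to within one unit of its last digit.

| $\theta_{j-1}$ | $\theta_{j-2}$ | $\theta_{j-3}$ | $\theta_{j-4}$ | $\theta_{j-5}$ |
|---|---|---|---|---|
| $2.3026$ | $0.8345$ | $0.2200$ | $0.077$ | $1.3$ |

This contradicts $\theta_{j-5}\le\theta_{j-4}$. Therefore $|S_1|>\sqrt k$ with probability $1-o(1)$, and Corollary 2.3 completes the proof. ∎
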